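# Beyond Double Robustness on Networks: Minimax Rates for Constant Peer Effects under Nonlinear Exposure Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a constant peer effect can be estimated from one observational network with a known exposure map and binary, conditionally independent treatments. Risks are conditional on the covariates. The estimator of Khatami et al. (2024) requires a product of two nuisance errors to be small. We show that the right requirement depends on the *order* $k$ of the exposure map, meaning its degree as a polynomial in the neighbors' treatments.

Given propensity and outcome estimates with bounded errors of sizes $\delta_m\le\delta_\ell$, we determine the minimax rate on every network of bounded degree, for all bounded maps with a leading coefficient bounded away from zero. When all maps have order $k$ and errors are measured in $L^{k+1}$, the rate is $n^{-1/2}+\delta_m^k\delta_\ell$. The lower bound uses a confounder that reproduces the joint law of all treatments and outcomes exactly, however the neighborhoods overlap.

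For majority exposure on regular networks of degree at most $\sqrt n$, under positivity and bounded confounding, we also find a sharp logarithmic degree threshold for nearly root-$n$ estimation with no nuisance estimates. Above it, if no two neighborhoods nearly coincide, the minimax rate is $(\log n)^{1/4}/\sqrt n$.

**Keywords:** Causal Inference · Network Interference · Double Machine Learning · Minimax Lower Bounds

## 1 Introduction

In an observational network, the covariates of a unit's neighbors can drive both their treatments and the unit's outcome. A household whose friends join a self-help group may borrow more because they joined, or because of whatever led them to join. Adjusting for this requires learning functions of whole neighborhoods, which may be possible only at slow rates.

Khatami, Parikh, Chen, Roy and Salimi (2024) learn the propensity $m$ and the outcome regression $\ell$ with graph neural networks. They apply double machine learning (DML) to a *focal set* of $n_f$ units with disjoint neighborhoods. For degrees up to $\sqrt n-1$, they state a $\sqrt{n_f}$ limit theorem when the nuisance errors satisfy

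$$\delta_m(\delta_m+\delta_\ell)=o(n_f^{-1/2}).\tag{1}$$

They list this reliance on learning rates among the limitations of the method. Their model allows any known exposure map, but their estimator is derived for the number of treated neighbors.

We determine how far (1) can be weakened for binary treatments and constant effects. The number of treated neighbors turns out to be a least favorable exposure. A confounder can imitate an interaction among $k$ independent treatments only by shifting all $k$ propensities, so nonlinear exposures are harder to imitate.

**Contributions.**

1. We find the minimax rate for the peer effect on every network of bounded degree, given fixed nuisance estimates with bounded errors and $\delta_m\le\delta_\ell$ (Theorem 5.2). Units may have different bounded exposure maps, each with a non-negligible leading coefficient. For the sum, the product in (1) is unavoidable. For maps of order $k$, errors of size $n^{-1/(2k+2)}$ in $L^{k+1}$ suffice for the root-$n$ rate, and no slower common rate does.
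2. We construct, on any network, a mixture of confounded models without a peer effect whose law equals that of a model with a small peer effect (Proposition B.2). It places the confounding on a random focal set of clusters.
3. For majority exposure on regular networks of degree at most $\sqrt n$, with positivity and bounded confounding, we find the degree at which nearly root-$n$ estimation becomes possible without adjustment (Theorem 5.4). Beyond it we obtain the exact rate, provided neighborhoods do not nearly coincide. This includes networks with $n_f=2$.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 defines the estimators, Section 5 states the theorems, and Section 6 works through examples. Section 7 concludes. All proofs are in the appendices.

## 2 Related Works

*Observational networks.* Ogburn et al. (2024), Leung and Loupos (2022) and Emmenegger et al. (2025) give doubly robust estimators for a single network. Like Khatami et al., they provide sufficient conditions on the nuisance estimates. Lower bounds under interference include those of Hayes and Levin (2024) for the linear-in-means model and of Kandiros, Harshaw and Sävje (2026) for designed experiments. Neither concerns errors in estimated propensities.

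*Black-box nuisance estimates.* We use the structure-agnostic formulation of Balakrishnan, Kennedy and Wasserman (2023). In the partially linear model with independent units, Jin, Mackey and Syrgkanis (2025) prove that the DML rate (Chernozhukov et al., 2018) is optimal for one binary treatment. This is the closest earlier lower bound, and it corresponds to our case $k=1$. Building on Mackey, Syrgkanis and Zadik (2018), they also obtain higher-order robustness when the treatment noise is non-Gaussian and independent of the covariates. Binary treatments with varying propensities lack that independence. Gu et al. (2026) and Hu and Simchi-Levi (2026) study a variant in which the estimator can use the learner's function class.

*Products of residuals.* The instrument in our first upper bound is not new. Vansteelandt et al. (2008) use products of treatment residuals for multiply robust estimation of interactions. Cortez-Rodriguez, Eichhorn and Yu (2023) use such products in network experiments with known propensities. A remainder that multiplies an outcome error by several weighting errors also appears in arXiv:2612.31778. Our contribution is to show that the order of the exposure map is the exact limit of this robustness, on every network of bounded degree.

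*Noise-induced randomization.* Eckles, Ignatiadis, Wager and Wu (2020) balance a latent confounder in regression discontinuity designs through the noise in the running variable. They work with independent units and a known noise law, and note that binomial noise gives only partial identification. Our second estimator applies their idea to the number of treated neighbors. Here the running variables are dependent and have unknown Poisson-binomial laws, and we prove lower bounds as well.

Our random focal set is an instance of the measure of Shearer (1985); see also Scott and Sokal (2005).

## 3 Causal Inference and Networks

### 3.1 Formal Setup and Assumptions

The network is a fixed simple undirected graph on $\{1,\dots,n\}$. Unit $i$ has neighborhood $N_i\not\ni i$, with $|N_i|\le d$. We condition on the covariates throughout. With binary treatments and constant effects, the model of Khatami et al. is

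$$T_i\sim\text{Bernoulli}(m_i),\qquad Z_i=\phi_i(T_{N_i}),\qquad Y_i=\theta T_i+\alpha Z_i+g_i+\epsilon_i .$$

Here $m_i$ and $g_i$ are unrestricted functions of the covariates of $i$ and its neighbors. We take the units' covariates to be distinct, as they are almost surely when independent and continuous. Then $m$ and $g$ range over arbitrary vectors.

**Assumptions.**

- **A.1 Exogeneity.** The $T_i$ are mutually independent. Given $T$, the $\epsilon_i$ are independent, with mean zero and variance at most one. Their laws may depend on $T$, as they do for binary outcomes.
- **A.2 Known exposure maps.** The functions $\phi_i:\{0,1\}^{N_i}\to\mathbb R$ are known.
- **A.3 Bounded effects.** $|\theta|,|\alpha|\le1$.
- **A.4 Positivity.** $m_i\in[\eta,1-\eta]$ for a fixed $\eta\in(0,1/2)$. We write $\rho=1-2\eta$.

**Estimand.** The target is the peer effect $\alpha$. Its minimax risk over a class $\mathcal P$ of models is

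$$R(\mathcal P)=\inf_{\hat\alpha}\sup_{P\in\mathcal P}\mathbb E_P|\hat\alpha-\alpha|.$$

Every function $F$ of binary variables agrees with a unique multilinear polynomial $\tilde F$, its *extension*.

**Definition 3.1.** The *order* $k_i$ of $\phi_i$ is the degree of $\tilde\phi_i$. We write $\mathbb V_k=\{i:k_i=k\}$ and $n_k=|\mathbb V_k|$.

Let $\ell_i=\mathbb EY_i$ and $z_i=\mathbb EZ_i=\tilde\phi_i(m)$. Then

$$Y_i-\ell_i=\theta(T_i-m_i)+\alpha(Z_i-z_i)+\epsilon_i.\tag{2}$$

Vector norms are normalized: $\|u\|_q=(n^{-1}\sum_i|u_i|^q)^{1/q}$.

## 4 Method

Choose centering constants $\hat\ell_i,\hat z_i$ and instruments $h_i=h_i(T_{N_i})$. Our estimators have the form

$$\hat\alpha=\frac{\sum_i h_i(Y_i-\hat\ell_i)}{\sum_i h_i(Z_i-\hat z_i)},\tag{3}$$

clipped to $[-1,1]$ and set to zero if the denominator vanishes.

**Product instrument.** Suppose estimates $\hat m,\hat\ell$ are available, and put $\hat z_i=\tilde\phi_i(\hat m)$. Fix $k\ge1$. For $i\in\mathbb V_k$, let $c_i\prod_{j\in J_i}t_j$ be a monomial of degree $k$ in $\tilde\phi_i$ with the largest $|c_i|$. Set

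$$h_i=\operatorname{sign}(c_i)\prod_{j\in J_i}(T_j-\hat m_j),\tag{4}$$

and set $h_i=0$ outside $\mathbb V_k$. The mean of $h_i$ is a product of $k$ propensity errors, yet $h_i$ remains correlated with $Z_i$.

**Oscillating instrument.** On a $d$-regular network let $S_i=\sum_{j\in N_i}T_j$, and consider majority exposure $Z_i=\mathbf 1\{S_i>d/2\}$. The half-integer $s_i=S_i-\lfloor d/2\rfloor-\frac12$ satisfies $Z_i-\frac12=\frac12\operatorname{sign}(s_i)$. Take $\hat\ell_i=0$, $\hat z_i=\frac12$ and

$$h_i=\frac1{\omega_2-\omega_1}\int_{\omega_1}^{\omega_2}\sin(\omega s_i)\,d\omega,\qquad 0<\omega_1\le\omega_2\le\pi.\tag{5}$$

When $\omega_1=\omega_2$ this means $\sin(\omega_1s_i)$. Rapid oscillation makes $\mathbb Eh_i$ small for every propensity vector allowed by A.4. The jump in $Z_i$ keeps $h_i$ correlated with the exposure.

Neither estimator needs a focal set or an estimate of $\theta$. The second uses no covariates.

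## 5 Theory

We first treat black-box nuisance estimates. They are held fixed, as when they are fitted on independent data.

**Assumption 5.1 (Regularity conditions with nuisance estimates).** Let $\Lambda\ge1$, $\eta\le1/4$, $q\in[2,\infty]$ and $0<\delta_m\le\delta_\ell\le1$.

1. $|\phi_i|\le\Lambda$ for all $i$. At least one map is nonconstant, and each nonconstant map has $|c_i|\ge1/\Lambda$.
2. $\hat m_i\in[2\eta,1-2\eta]$ for all $i$.
3. $\|m-\hat m\|_q\le\delta_m$, $\|\ell-\hat\ell\|_q\le\delta_\ell$ and $\|\ell-\hat\ell\|_\infty\le1$.

The bound on $c_i$ is automatic for integer-valued maps. The ordering $\delta_m\le\delta_\ell$ loses nothing in a comparison with (1), because raising $\delta_\ell$ to $\delta_m$ at most doubles the left side of (1).

For given maps and estimates, let $\mathcal P_{\rm bb}$ contain all models satisfying A.1–A.4 and condition 3. Define

$$B_k(x,y)=x^{\min(k,q)}\,y^{\min(1,(q-k)_+)},$$

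$$x_k=\min\{1,\delta_m(n/n_k)^{1/q}\},\qquad y_k=\min\{1,\delta_\ell(n/n_k)^{1/q}\}.$$

**Theorem 5.2.** *Under Assumption 5.1, on every network of maximum degree at most $d$,*

$$c\,r_n\le R(\mathcal P_{\rm bb})\le C\,r_n,\qquad r_n=\min_{k\ge1:\ n_k>0}\big\{n_k^{-1/2}+B_k(x_k,y_k)\big\}.$$

*The positive constants $c,C$ depend only on $d,\eta,\Lambda$. The estimator (3)–(4), with a minimizing $k$, attains the upper bound.*

*In particular, if all maps have order $k$, then*

$$R(\mathcal P_{\rm bb})\asymp n^{-1/2}+\begin{cases}\delta_m^k\delta_\ell,&q\ge k+1,\\ \delta_m^k\delta_\ell^{\,q-k},&k\le q<k+1,\\ \delta_m^q,&q<k.\end{cases}$$

At bounded degree $n_f\asymp n$. So for the sum, the root-$n$ rate is attainable exactly when (1) holds with $O$ in place of $o$. For $k\ge2$ and the $L^2$ errors used in (1), the rate is $n^{-1/2}+\delta_m^2$, and the outcome estimate need not be consistent. With higher moments, each further order gains a factor $\delta_m$.

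The direct effect does not share this gain. Its minimax risk is at least $c\,\delta_m\delta_\ell$ for every exposure map (Appendix C.3).

Majority has order $d$. This suggests that at high degree even a constant propensity error may be tolerable. We therefore drop the nuisance estimates.

**Assumption 5.3 (Regularity conditions without nuisance estimates).** $|g_i|\le1$ for all $i$, and $n^{-1}\sum_i\operatorname{Var}(Z_i)\ge\nu$ for a fixed $\nu\in(0,1/8]$.

The second condition is positivity for the exposure. Let $\mathcal P_{\rm free}$ contain all models satisfying A.1–A.4 and Assumption 5.3, and put

$$d_*=\frac{\log n}{2\log(1/\rho)}.$$

**Theorem 5.4.** *Consider majority exposure on any $d$-regular network with $1\le d\le\sqrt n$ and $n\ge n_0$.*

*(a)* $R(\mathcal P_{\rm free})\ge c\max\{d^{-5/2}\rho^d,\ (\log n)^{1/4}n^{-1/2}\}$.

*(b)* $R(\mathcal P_{\rm free})\le C\,(d^{1/2}\rho^d+d\,n^{-1/2})$.

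*(c) Fix $\varepsilon\in(0,1)$. If $d\ge(1+\varepsilon)d_*$ and any two units have at most $(1-\varepsilon)d$ common neighbors, then*

$$R(\mathcal P_{\rm free})\le C(\log n)^{1/4}n^{-1/2}.$$

*The constants $c,C,n_0$ depend only on $\eta,\nu$ and, in (c), on $\varepsilon$. The estimator (3), (5) attains both upper bounds, with frequencies that depend only on $n,d,\eta,\varepsilon$.*

Thus, on every sequence of regular networks with $d/d_*\to\beta\in(0,\infty)$,

$$R(\mathcal P_{\rm free})=n^{-\min(\beta,1)/2+o(1)}.$$

For the sum exposure on the same networks, the risk is at least $c\,d^{-3}$, which decays only logarithmically (Appendix D.3).

The main obstacle in the lower bounds is overlap. Confounding one fixed focal set fails, because the remaining units still reveal $\alpha$. Confounding all units through shared neighbors can create detectable correlations between their outcomes. We instead confound a random family of clusters with disjoint neighborhoods. Its law is chosen so that all joint moments match.

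## 6 Examples

**Common exposure maps.** On a $d$-regular network with fixed $d\ge2$, the minimax rate is $n^{-1/2}$ plus the entry below.

| Exposure | Order $k$ | $q=2$ | $q\ge k+1$ |
|---|---|---|---|
| Number or fraction of treated neighbors | $1$ | $\delta_m\delta_\ell$ | $\delta_m\delta_\ell$ |
| Number of pairs of treated neighbors | $2$ | $\delta_m^2$ | $\delta_m^2\delta_\ell$ |
| At least $\tau$ treated neighbors, $1\le\tau\le d$ | $d$ | $\delta_m^2$ | $\delta_m^d\delta_\ell$ |

The last map has top coefficient $(-1)^{d-\tau}\binom{d-1}{\tau-1}\ne0$. With four neighbors and exposure "at least one is treated", errors of size $n^{-1/10}$ in $L^5$ give the root-$n$ rate. The sum needs $n^{-1/4}$, even in the supremum norm.

**A few units can be worth more than the rest.** Take threshold exposures, $q=\infty$ and $\delta_m=\delta_\ell=n^{-1/12}$. Suppose about $n^{4/5}$ units have five neighbors and the others have two. The latter group gives the rate $n^{-1/4}$. The minimax rate is $n^{-2/5}$, attained using only the outcomes of the small group.

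**A focal set of size two.** Take the point–line incidence graph of a projective plane of order $p\ge3$. It has $n=2(p^2+p+1)$ units and degree $p+1\le\sqrt n-1$. Any two points, and any two lines, have exactly one common neighbor. Hence $n_f=2$, and a $\sqrt{n_f}$ guarantee is empty. Yet for majority exposure the minimax rate over $\mathcal P_{\rm free}$ is $(\log n)^{1/4}/\sqrt n$.

## 7 Conclusions and Broader Impacts

At bounded degree, the order of the exposure map determines how accurate the nuisance estimates must be. For majority exposure on the regular networks of Theorem 5.4(c), having no such estimates costs only a factor $(\log n)^{1/4}$ over the root-$n$ rate.

The results concern estimation rates conditional on the covariates. We do not prove limit distributions or analyze the training of the nuisance estimates. The sharp rate for $\delta_\ell\ll\delta_m$ is not determined here, and below $d_*$ our bounds differ by a power of $d$.

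Applications call for care. The gains rely on a constant effect, a correctly specified exposure map and conditionally independent treatments. If neighbors coordinate their treatment decisions, these guarantees do not apply.

## Appendix A. Three Standard Tools

**Lemma A.1.** *Let $\xi_1,\dots,\xi_N$ be functions of independent variables, each variable entering at most $d'$ of them. Suppose $|\xi_i|\le K$, and let $\Sigma=\sum_i(\xi_i-\mathbb E\xi_i)$. Then $\log\mathbb Ee^{x\Sigma}\le x^2Nd'K^2/2$ for all real $x$. Consequently $\operatorname{Var}\Sigma\le Nd'K^2$, and $\mathbb P(\Sigma\le-x)\le e^{-x^2/(2Nd'K^2)}$ for $x>0$.*

*Proof.* Finner's (1992) inequality states that $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^{d'})^{1/d'}$ for nonnegative functions with this dependence pattern. Apply it to $f_i=e^{x(\xi_i-\mathbb E\xi_i)}$, and bound each factor by Hoeffding's lemma. ∎

**Lemma A.2.** *For the estimator (3), put*

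$$D=\sum_ih_i(Z_i-\hat z_i),\qquad M=\sum_ih_i(Y_i-\hat\ell_i)-\alpha D.$$

*If $\mathbb ED>0$, then $\mathbb E|\hat\alpha-\alpha|\le 2\,\mathbb E|M|/\mathbb ED+2\,\mathbb P(D<\mathbb ED/2)$.*

*Proof.* Before clipping, the error is $M/D$. Clipping does not increase the error and keeps it at most $2$. ∎

**Lemma A.3.** *Let $P\in\mathcal P$ have peer effect $\alpha_*>0$. Let $\bar P$ be a mixture of models with peer effect zero, whose mixing law gives probability at least $3/4$ to $\mathcal P$. If $\mathrm{TV}(P,\bar P)\le1/4$, then $R(\mathcal P)\ge\alpha_*/8$.*

*Proof.* Conditioning the mixing law on $\mathcal P$ raises the total variation distance to at most $1/2$. The two error probabilities of the test $\mathbf 1\{\hat\alpha>\alpha_*/2\}$ then sum to at least $1/2$. Each error entails a loss of at least $\alpha_*/2$. ∎

## Appendix B. Exact Confounding

### B.1 A random focal set

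Say that two distinct units *conflict* if their neighborhoods meet. A *cluster* is a nonempty set of units that is connected in the conflict graph. For a set $I$, let $\mathcal C(I)$ be its components in that graph, and let $I^+$ consist of $I$ and all units in conflict with a member of $I$. Distinct components $\Gamma$ have disjoint neighborhoods $N(\Gamma)=\bigcup_{i\in\Gamma}N_i$.

We have $|\{i\}^+|\le d^2$. At most $(4d^2)^{s-1}$ clusters of size $s$ contain a given unit. Indeed, a spanning tree rooted there has at most $4^{s-1}$ ordered shapes, and each shape has at most $d^{2(s-1)}$ embeddings.

**Lemma B.1.** *Let $W$ be a set of units with weights $0<p_i\le1/(24d^2)$, and write $p^K=\prod_{i\in K}p_i$. There is a random set $I\subseteq W$ such that, for all real numbers $f_\Gamma$ indexed by clusters,*

$$\mathbb E\prod_{\Gamma\in\mathcal C(I)}(1+f_\Gamma)=\sum_{K\subseteq W}p^K\prod_{\Gamma\in\mathcal C(K)}f_\Gamma.\tag{6}$$

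*Moreover, $\mathbb P(i\in I)\le2p_i$.*

*Proof.* For $A\subseteq W$ let $\Xi(A)=\sum_{J\subseteq A}(-1)^{|\mathcal C(J)|}p^J$, so that $\Xi(\emptyset)=1$. We show by induction on $|A|$ that

$$\Xi(A)\ge e^{-1/d^2}\,\Xi(A\setminus\{i\})>0\qquad(i\in A).$$

Sorting the sets $J$ by their component containing $i$ gives

$$\Xi(A)=\Xi(A\setminus\{i\})-\sum_{\text{clusters }\Gamma:\ i\in\Gamma\subseteq A}p^\Gamma\,\Xi(A\setminus\Gamma^+).$$

The set $A\setminus\Gamma^+$ arises from $A\setminus\{i\}$ by at most $d^2|\Gamma|$ deletions. By induction, $\Xi(A\setminus\Gamma^+)\le e^{|\Gamma|}\,\Xi(A\setminus\{i\})$. The claim follows because

$$\sum_{s\ge1}(4d^2)^{s-1}\Big(\frac e{24d^2}\Big)^s\le\frac1{4d^2}\le1-e^{-1/d^2}.$$

Give each $I\subseteq W$ the positive mass $p^I\,\Xi(W\setminus I^+)$. Expanding $\Xi$ turns the left side of (6) into a sum over pairs $(I,J)$ with $J\subseteq W\setminus I^+$. Such a pair is a set $K=I\cup J$ with each component assigned to $I$ or to $J$. A component contributes $1+f_\Gamma$ in the first case and $-1$ in the second. Summing over assignments gives (6).

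Taking $f=0$ shows that the masses sum to one. Taking $f$ to be the indicator of one cluster gives $\mathbb P(\Gamma\in\mathcal C(I))=p^\Gamma$. Hence $\mathbb P(i\in I)\le p_i\sum_{s\ge1}6^{1-s}\le2p_i$. ∎

### B.2 Matching the joint law

Fix $\hat m$ and $\hat\ell$, and put

$$F_i=\phi_i-\tilde\phi_i(\hat m),\qquad \chi_j(t)=\frac{t_j-\hat m_j}{\hat m_j(1-\hat m_j)}.$$

Let $Q$ be the law under which $T_j\sim\text{Bernoulli}(\hat m_j)$ and $Y_i=\hat\ell_i+\sigma_i$, where the $\sigma_i$ are uniform signs and all variables are independent. Define

$$\frac{dP_\alpha}{dQ}=\prod_i\big(1+\alpha\sigma_iF_i(t)\big),\qquad \frac{dP^{u,v}}{dQ}=\prod_j\big(1+u_j\chi_j(t)\big)\prod_i(1+v_i\sigma_i).$$

When the factors are nonnegative, both are models satisfying A.1 with $\theta=0$. The model $P_\alpha$ has peer effect $\alpha$ and $(m,\ell)=(\hat m,\hat\ell)$. The model $P^{u,v}$ has peer effect zero and $(m,\ell)=(\hat m+u,\hat\ell+v)$.

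For $i\in W$ choose $p_i$ as in Lemma B.1, together with amplitudes $0<a_i\le\min_j\min(\hat m_j,1-\hat m_j)$ and $0<b_i\le1$. For a cluster $\Gamma\subseteq W$ and $j\in N(\Gamma)$, put $a_{\Gamma j}=\max_{i\in\Gamma\cap N_j}a_i$. For $U\in\{\pm1\}^{N(\Gamma)}$, let $G_\Gamma(U)$ be the extension of $\prod_{i\in\Gamma}F_i$, evaluated at the point with coordinates

$$\hat m_j+\hat m_j(1-\hat m_j)\,U_j/a_{\Gamma j}.\tag{7}$$

**Proposition B.2.** *Suppose $\alpha>0$ satisfies*

$$\alpha^{|\Gamma|}\,\|G_\Gamma\|_\infty\le\prod_{i\in\Gamma}p_ib_i\quad\text{for every cluster }\Gamma\subseteq W.\tag{8}$$

*With $I$ from Lemma B.1, there are random vectors $u,v$ such that*

$$\mathbb E\,\frac{dP^{u,v}}{dQ}=\prod_{i\in W}\big(1+\alpha\sigma_iF_i(t)\big).$$

*They satisfy $|v_i|\le b_i\mathbf 1\{i\in I\}$ and $|u_j|\le\max_{i\in I\cap N_j}a_i$, where an empty maximum is zero. In particular, if $W$ contains all units, the mixture equals $P_\alpha$.*

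*Proof.* For a uniform sign $U_j$, the factor $1+a_{\Gamma j}U_j\chi_j(t)$ has mean one, and its product with (7) has mean $t_j$. By multilinearity, uniform $U$ satisfies

$$\mathbb E\Big[G_\Gamma(U)\prod_{j\in N(\Gamma)}\big(1+a_{\Gamma j}U_j\chi_j(t)\big)\Big]=\prod_{i\in\Gamma}F_i(t).\tag{9}$$

Draw $I$. Independently for each $\Gamma\in\mathcal C(I)$, draw $(U,V)\in\{\pm1\}^{N(\Gamma)}\times\{\pm1\}^\Gamma$ with density

$$1+G_\Gamma(U)\prod_{i\in\Gamma}\frac{\alpha V_i}{p_ib_i}$$

relative to the uniform law. This density is nonnegative by (8), and it integrates to one because $\Gamma\ne\emptyset$. Set $u_j=a_{\Gamma j}U_j$ on $N(\Gamma)$ and $v_i=b_iV_i$ on $\Gamma$. Set all remaining coordinates to zero. No coordinate is assigned twice, since components have disjoint neighborhoods.

By (9), the product of the factors of $dP^{u,v}/dQ$ belonging to $\Gamma$ has mean $1+f_\Gamma$, where

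$$f_\Gamma=\prod_{i\in\Gamma}\frac{\alpha\sigma_iF_i(t)}{p_i}.$$

By (6), the mean density is $\sum_{K\subseteq W}\prod_{i\in K}\alpha\sigma_iF_i(t)$, which is the claimed product. ∎

**Lemma B.3.** *Let $|F|_1$ be the sum of the absolute coefficients of $\tilde F$. Then $\|G_\Gamma\|_\infty\le\prod_{i\in\Gamma}|F_i|_1\,a_i^{-k_i}$.*

*Proof.* Expand the product using $t_j^2=t_j$. Each resulting monomial is indexed by a union $\bigcup_{i\in\Gamma}A_i$, with $A_i\subseteq N_i$ and $|A_i|\le k_i$. Since $a_{\Gamma j}\le1/2$, the coordinate (7) has modulus at most $1/a_{\Gamma j}$. For $j\in A_i$ we have $1\le1/a_{\Gamma j}\le1/a_i$. So each monomial has modulus at most $\prod_ia_i^{-k_i}$. ∎

## Appendix C. Proof of Theorem 5.2

Constants in this appendix depend only on $d,\eta,\Lambda$. We write $B_k$ for $B_k(x_k,y_k)$.

### C.1 Upper bound

Fix $k$ with $n_k>0$, and a small constant $c_0$. If $x_k>c_0$, then $B_k\ge c_0^{d+1}$, and the bound holds because the error is at most $2$. Assume $x_k\le c_0$.

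Put $w_i=\max_{j\in N_i}|m_j-\hat m_j|$ and $v_i=|\ell_i-\hat\ell_i|$. Both are at most one. Let $\langle\cdot\rangle$ denote the average over $\mathbb V_k$. Under this average, the $L^q$ norms of $w$ and $v$ are at most $d\,x_k$ and $y_k$.

*Denominator.* Suppose first that $m=\hat m$. Then $h_i$ is orthogonal to each monomial that misses a coordinate of $J_i$. No monomial of $\tilde\phi_i$ strictly contains $J_i$, so

$$\mathbb E\,h_i(Z_i-\hat z_i)=|c_i|\prod_{j\in J_i}\hat m_j(1-\hat m_j)\ge\eta^d/\Lambda.$$

Replacing $\hat m$ by $m$ moves the law of $T_{N_i}$ by at most $dw_i$ in total variation. Thus $|z_i-\hat z_i|\le Cw_i$, and for small $c_0$,

$$\mathbb ED\ge n_k\big(\eta^d/\Lambda-C\langle w\rangle\big)\ge cn_k.$$

Lemma A.1 gives $\mathbb P(D<\mathbb ED/2)\le e^{-cn_k}$.

*Numerator.* By (2),

$$M=\sum_{i\in\mathbb V_k}h_i\big\{\theta(T_i-m_i)+(\ell_i-\hat\ell_i)-\alpha(z_i-\hat z_i)+\epsilon_i\big\}.$$

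Assumption A.1 and Lemma A.1 give $\operatorname{Var}M\le Cn_k$. The instrument $h_i$ is independent of $T_i$, and $|\mathbb Eh_i|\le w_i^k$. Therefore

$$|\mathbb EM|\le Cn_k\langle w^kv+w^{k+1}\rangle.$$

Let $a=\min(k,q)$ and $b=\min(1,(q-k)_+)$, so that $a+b\le q$. Hölder's inequality and $x_k\le y_k$ give

$$\langle w^kv+w^{k+1}\rangle\le\langle w^av^b\rangle+\langle w^{a+b}\rangle\le Cx_k^ay_k^b=CB_k.$$

Lemma A.2 now bounds the risk by $C(n_k^{-1/2}+B_k)$.

### C.2 Lower bound

Call an order $k\ge1$ with $n_k>0$ *confounded* if $B_k\ge n_k^{-1/2}$. A confounded order has $B_k\ge r_n/2$. Every other order $k\ge1$ has $n_k\le4/r_n^2$. Let $W$ be the set of units of confounded order.

For confounded $k$ define

$$(\bar p_k,\bar a_k,\bar b_k)=\begin{cases}(1,\ x_k,\ y_k),&q\ge k+1,\\ (y_k^q,\ x_k/y_k,\ 1),&k\le q<k+1,\\ (x_k^q,\ 1,\ 1),&q<k.\end{cases}$$

All entries lie in $(0,1]$, and in each case

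$$\bar p_k\bar a_k^k\bar b_k=B_k,\qquad \bar p_k^{1/q}\bar a_k\le x_k,\qquad \bar p_k^{1/q}\bar b_k\le y_k.$$

For $i\in\mathbb V_k$ take $p_i=\bar p_k/(24d^2)$, $a_i=\eta\bar a_k$ and $b_i=\bar b_k$.

Since $|F_i|\le2\Lambda$, inclusion–exclusion gives $|F_i|_1\le2\Lambda3^d$. By Lemma B.3, condition (8) holds whenever $\alpha\le\eta^kB_k/(48\Lambda d^23^d)$ for all confounded $k$. So it holds for $\alpha_*=c_1r_n$ with $c_1$ small. As $r_n\le2$, a small $c_1$ also ensures $|\alpha_*F_i|\le1$ and $P_{\alpha_*}\in\mathcal P_{\rm bb}$. Let $\bar P$ be the mixture from Proposition B.2.

*Membership in the class.* We always have $|u_j|\le\eta$ and $|v_i|\le1$. For $q=\infty$ the error constraints always hold. For finite $q$, use $n_kx_k^q\le n\delta_m^q$ and the fact that there are at most $d$ positive orders:

$$\mathbb E\sum_j|u_j|^q\le\sum_{i\in W}2p_i\,d\,a_i^q\le\sum_k\frac{n_kx_k^q}{12d}\le\frac{n\delta_m^q}{12}.$$

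Likewise $\mathbb E\sum_i|v_i|^q\le n\delta_\ell^q/12$. By Markov's inequality, $P^{u,v}\in\mathcal P_{\rm bb}$ with probability at least $5/6$.

*Distance.* Under $P_{\alpha_*}$ and $\bar P$, the treatments have the same law and the outcomes are independent given $T$. Only the outcomes outside $W$ differ in law. A sign with mean $x$ has Kullback–Leibler divergence at most $x^2$ from a uniform sign, and constant maps have $F_i=0$. Hence

$$\mathrm{KL}(P_{\alpha_*}\|\bar P)\le d\cdot\frac4{r_n^2}\cdot4\Lambda^2\alpha_*^2=16d\Lambda^2c_1^2.$$

For small $c_1$, Pinsker's inequality and Lemma A.3 give $R(\mathcal P_{\rm bb})\ge c_1r_n/8$. ∎

### C.3 The direct effect

The usual construction for independent units applies. Take independent uniform signs $U_i$, and set $u_i=\eta\delta_m\hat m_i(1-\hat m_i)U_i$ and $v_i=\delta_\ell U_i$. Every $P^{u,v}$ lies in $\mathcal P_{\rm bb}$ and has $\theta=0$. The mixture has density $\prod_i\{1+\eta\delta_m\delta_\ell\,\sigma_i(t_i-\hat m_i)\}$. This is a model in $\mathcal P_{\rm bb}$ with $\theta=\eta\delta_m\delta_\ell$, so the argument of Lemma A.3 gives the stated bound.

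## Appendix D. Proof of Theorem 5.4

### D.1 The number of treated neighbors

By A.4, for $|\omega|\le\pi$,

$$|\mathbb Ee^{\mathrm i\omega T_j}|\le\lambda(\omega):=\big(1-(1-\rho^2)\sin^2(\omega/2)\big)^{1/2}\le e^{-\kappa\omega^2},\qquad\kappa=\frac{1-\rho^2}{2\pi^2}.\tag{10}$$

The function $\lambda$ decreases from $1$ to $\rho$ on $[0,\pi]$.

Let $\mu_i$ be the mass function of $s_i$. Fourier inversion and (10) give $\max\mu_i\le C/\sqrt d$. A sum of independent Bernoulli variables is log-concave, hence unimodal. The first difference of its mass function therefore has absolute sum equal to twice the maximum. Splitting $S_i$ into two independent halves gives

$$\sum_s|\nabla^2\mu_i(s)|\le C/d,\qquad\text{where }\nabla^2\mu(s)=\mu(s+1)-2\mu(s)+\mu(s-1).\tag{11}$$

The functions $\omega\mapsto\sin(\omega s)$, for $s=\frac12,\frac32,\dots$, are orthogonal on $[0,\pi]$ with squared norm $\pi/2$. Bessel's inequality and the bound on $\max\mu_i$ give

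$$\mathbb E\Big(\int_0^\pi\psi(\omega)\sin(\omega s_i)\,d\omega\Big)^2\le\frac C{\sqrt d}\int_0^\pi\psi^2.\tag{12}$$

**Lemma D.1.** *There are constants $c,C_1>0$ such that, in $\mathcal P_{\rm free}$,*

$$\frac1n\sum_i\mathbb E\sin(\omega|s_i|)\ge\frac c{\omega\sqrt d}\qquad\text{for }C_1/\sqrt d\le\omega\le\pi.$$

*Proof.* Let $\nu_i=\operatorname{Var}Z_i$. Each sign of $s_i$ has probability at least $\nu_i$. By Chebyshev's inequality, all but $\nu_i/2$ of the mass lies on at most $3\sqrt{d/\nu_i}$ points. So on each side of zero some point has mass at least $\nu_i^{3/2}/(6\sqrt d)$. By unimodality, so do the points $\pm\frac12$.

Put $f_i(s)=\mu_i(s)+\mu_i(-s)$. Jensen's inequality gives $n^{-1}\sum_if_i(\frac12)\ge\nu^{3/2}/(3\sqrt d)$. Since $-\nabla^2\sin(\omega s)=4\sin^2(\omega/2)\sin(\omega s)$, summation by parts over $s>0$ yields

$$4\sin^2(\omega/2)\,\mathbb E\sin(\omega|s_i|)=2f_i(\tfrac12)\sin(\omega/2)-\sum_{s>0}\nabla^2f_i(s)\sin(\omega s).$$

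The last sum has modulus at most $C/d$ by (11). The first term averages to at least $c\,\omega/\sqrt d$, and it dominates when $C_1$ is large. ∎

### D.2 Upper bounds (b) and (c)

Suppose $\omega_1\sqrt d\ge C_1$. Since $D=\frac12\sum_ih_i\operatorname{sign}(s_i)$, Lemmas D.1 and A.1 give

$$\mathbb ED\ge\frac{cn}{\omega_2\sqrt d},\qquad\mathbb P(D<\mathbb ED/2)\le\exp\Big(-\frac{cn}{\omega_2^2d^2}\Big).\tag{13}$$

Write $M=\sum_i\xi_i+\sum_ih_i\epsilon_i$, where $\xi_i=h_i(\theta T_i+g_i+\alpha/2)$. The two sums are uncorrelated. The second has mean zero and variance at most $\sum_i\mathbb Eh_i^2$. Also $|\xi_i|\le3|h_i|\le3$, and (10) gives $|\mathbb E\xi_i|\le3\lambda(\omega_1)^d$.

*Part (b).* The bound is trivial when $\pi\sqrt d<C_1$. Otherwise take $\omega_1=\omega_2=\pi$. Then $|\mathbb EM|\le3n\rho^d$, and Lemma A.1 gives $\operatorname{Var}M\le Cnd$. Apply Lemma A.2 with (13), using $e^{-cn/d^2}\le Cd/\sqrt n$.

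*Part (c).* Put $L=\sqrt{\log n}$ and $A^2=4/(\kappa\varepsilon)$.

- If $d\ge A^2\log n$, take $\omega_1=AL/\sqrt d$ and $\omega_2=2\omega_1$. Then $\lambda(\omega_1)^{\varepsilon d/2}\le n^{-2}$.
- Otherwise take $\omega_2=\pi$, and define the constant $\omega_1\in(0,\pi)$ by $\lambda(\omega_1)=\rho^{(1+\varepsilon/2)/(1+\varepsilon)}$. Then $\lambda(\omega_1)^d\le n^{-1/2-\varepsilon/4}$ and $d\asymp\log n$.

In both cases $\omega_1\sqrt d$, $\omega_2\sqrt d$ and $(\omega_2-\omega_1)\sqrt d$ are all of order $L$. For large $n$ we also have

$$n\lambda(\omega_1)^{2d}+d^2\lambda(\omega_1)^{\varepsilon d/2}\le1/L.\tag{14}$$

By (12), $\mathbb Eh_i^2\le C/L$.

For $i\ne i'$, the set $J=N_i\setminus(N_{i'}\cup\{i'\})$ has at least $\varepsilon d-1\ge\varepsilon d/2$ elements. Conditioning on the treatments outside $J$ fixes $\xi_{i'}$ and $T_i$. By (10), the conditional mean of $h_i$ then has modulus at most $\lambda(\omega_1)^{|J|}$. Therefore

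$$|\operatorname{Cov}(\xi_i,\xi_{i'})|\le18\lambda(\omega_1)^{\varepsilon d/2}.$$

For each $i$, this covariance vanishes for all but $(d+1)^2$ values of $i'$. With (14) we obtain $\mathbb EM^2\le Cn/L$. Lemma A.2, (13) and $d\le\sqrt n$ now give

$$\mathbb E|\hat\alpha-\alpha|\le C\sqrt{L/n}+2e^{-c\sqrt n/\log n},$$

which proves (c).

### D.3 The first lower bound in (a)

Apply Proposition B.2 with all units in $W$ and

$$\hat m_j=\tfrac12,\qquad\hat\ell_i=0,\qquad a_i=\rho/2,\qquad b_i=1,\qquad p_i=1/(24d^2).$$

The point (7) has coordinates $\frac12+U_j/(2\rho)$. At this point, the extension of $e^{\mathrm i\omega(t_j-1/2)}$ equals

$$\cos(\omega/2)+\mathrm iU_j\rho^{-1}\sin(\omega/2),\tag{15}$$

which has modulus at most $1/\rho$ for every real $\omega$.

The function $F_i$ is bounded by one and depends only on $S_i\in\{0,\dots,d\}$. By Parseval's identity and Cauchy–Schwarz, its discrete Fourier expansion in $S_i$ has absolute coefficient sum at most $\sqrt{d+1}$. Thus $\prod_{i\in\Gamma}F_i$ is a combination of functions $\prod_{j\in N(\Gamma)}e^{\mathrm i\omega_jt_j}$, with absolute coefficient sum at most $(d+1)^{|\Gamma|/2}$. Since $|N(\Gamma)|\le d|\Gamma|$,

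$$\|G_\Gamma\|_\infty\le\big(\sqrt{d+1}\,\rho^{-d}\big)^{|\Gamma|}.$$

So (8) holds with $\alpha_*=\rho^d/(24d^2\sqrt{d+1})$, and the mixture equals $P_{\alpha_*}$.

All these models satisfy A.4 and $|g_i|\le1$. It remains to check the exposure variance. With uniform treatments, $\mathbb P(Z_i=1)\in[\frac14,\frac12]$, so $\operatorname{Var}Z_i\ge3/16$. In particular $P_{\alpha_*}\in\mathcal P_{\rm free}$.

In $P^{u,v}$, unit $i$ has a perturbed neighbor only if $I$ meets $\{i\}^+$. This has probability at most $1/12$. By Markov's inequality, with probability at least $3/4$ at most a third of the units are affected. The average variance is then at least $1/8$. Lemma A.3 gives $R(\mathcal P_{\rm free})\ge\alpha_*/8$.

For the sum exposure, $|F_i|_1=3d/2$ and $k_i=1$. The same argument, with Lemma B.3 in place of the Fourier bound, allows $\alpha_*=\rho/(72d^3)$. This proves the comparison made after Theorem 5.4.

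### D.4 The second lower bound in (a)

Decreasing $\rho$ shrinks the class, so assume $\rho\le1/2$. Integrating the Dirichlet kernel gives, for half-integers $s$,

$$\operatorname{sign}(s)=\frac1\pi\int_0^\pi\frac{\sin(\omega s)}{\sin(\omega/2)}\,d\omega.$$

Let $H(s)$ be the same integral stopped at $\omega_0=\min\{\pi,\ \rho\sqrt{\log n/(2d)}\}$. By (12),

$$\mathbb E\big(H(s_i)-\operatorname{sign}(s_i)\big)^2\le\frac C{\sqrt d}\int_{\omega_0}^\pi\frac{d\omega}{\omega^2}\le\frac C{\sqrt{\log n}}.\tag{16}$$

Regard $H(s_i)$ as a function of the treatments, and let $G_i(U)$ be its extension at the point with coordinates $\frac12+U_j/(2\rho)$.

*Size of $G_i$.* Let $E(\omega)$ be the extension of $e^{\mathrm i\omega s_i}$ at this point. It is a product of $d$ factors (15) and a phase $e^{\mathrm i\omega\zeta}$ with $|\zeta|\le\frac12$. Each factor has modulus between $1$ and $e^{\omega^2/(8\rho^2)}$, and derivative of modulus at most $1/(2\rho)$. On $[0,\omega_0]$ it follows that $|E|\le n^{1/16}$ and $|E'|\le n^{1/16}d/\rho$. Since $E(0)=1$,

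$$|G_i(U)|\le\int_0^{\omega_0}\frac{|\operatorname{Im}E(\omega)|}{\omega}\,d\omega\le n^{1/16}\int_0^\pi\min\Big\{\frac1\omega,\frac d\rho\Big\}d\omega\le Cn^{1/16}\log n.\tag{17}$$

*The two hypotheses.* Let $\alpha_*=c_1(\log n)^{1/4}n^{-1/2}$. Both hypotheses have $\theta=0$ and independent standard normal errors.

- Under $P$, take $m_j=\frac12$, peer effect $\alpha_*$ and $g_i=-\alpha_*/2$.
- Under $\bar P$, draw independent uniform signs $U_j$. Take $m_j=(1+\rho U_j)/2$, peer effect zero and $g_i=\alpha_*G_i(U)/2$.

For large $n$, $P\in\mathcal P_{\rm free}$, and (17) gives $|g_i|\le1$ throughout the mixture. Under both laws $T$ is uniform.

Under $\bar P$, taking the conditional mean given $U$ multiplies each Fourier–Walsh coefficient of degree $k$ by $\rho^k$. Hence

$$\mathbb E\operatorname{Var}(Z_i\mid U)\ge(1-\rho^2)\operatorname{Var}Z_i\ge\tfrac9{64}>\tfrac18.$$

By Lemma A.1 and $d\le\sqrt n$, the mixing law gives $\mathcal P_{\rm free}$ probability tending to one.

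*Distance.* Given $T$, the $U_j$ are independent and $\mathbb E[\frac12+U_j/(2\rho)\mid T]=T_j$. By multilinearity, $\mathbb E[G_i(U)\mid T]=H(s_i)$.

Put $\Delta_i(U)=\frac{\alpha_*}2\{G_i(U)-\operatorname{sign}(s_i)\}$, and let $U'$ be a conditionally independent copy of $U$. The second-moment formula for Gaussian mixtures (Ingster and Suslina, 2003) gives

$$1+\chi^2\big(\bar P(\cdot\mid T)\,\|\,P(\cdot\mid T)\big)=\mathbb E\Big[\exp\sum_i\Delta_i(U)\Delta_i(U')\,\Big|\,T\Big].$$

By (17), each summand is bounded by $K=Cn^{-7/8}(\log n)^{5/2}$. Its conditional mean is $\frac{\alpha_*^2}4\{H(s_i)-\operatorname{sign}(s_i)\}^2$. Each pair $(U_j,U_j')$ enters $d$ summands.

Apply Lemma A.1 conditionally on $T$, use $\mathrm{KL}\le\log(1+\chi^2)$, and average over $T$. With (16) this gives

$$\mathrm{KL}(\bar P\|P)\le\frac{Cn\alpha_*^2}{\sqrt{\log n}}+\frac{ndK^2}2\le Cc_1^2+Cn^{-1/4}(\log n)^5.$$

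For small $c_1$ and large $n$, Pinsker's inequality and Lemma A.3 yield $R(\mathcal P_{\rm free})\ge\alpha_*/8$. This completes the proof of Theorem 5.4. ∎
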